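# The Stereographic Bouncy Particle Sampler is Exponentially Ergodic for Tame Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic MCMC samples from a heavy-tailed distribution on $\mathbb R^d$ by projecting it onto the sphere $\mathbb S^d$. Its uniform ergodicity theory requires the density to decay quickly in every direction. This excludes targets with heavy-tailed ridges, the simplest being a product of Student distributions with few degrees of freedom.

We show that the Stereographic Bouncy Particle Sampler (SBPS) needs no radial, curvature or convexity condition. It converges exponentially fast in $\mathcal L^2$ for every positive $C^2$ density that has a finite mean, has polynomially bounded log-derivatives, and is *tame*, meaning definable in an o-minimal structure. Any formula built from arithmetic, powers, exponentials and logarithms is tame. If the particle is slowed near the North Pole, a finite moment of any positive order suffices, and is also necessary. We deduce a strong law and a CLT for the adaptive SBPS. We also give targets on which the stereographic random walk and slice sampler estimate the mean with infinite asymptotic variance for all parameter values, while the SBPS has finite variance at finite cost. The main step is to construct, without knowing where the ridges are, a Lipschitz vector field along which the mass of the target decays exponentially.

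## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates expectations under a distribution $\pi$ on $\mathbb R^d$ by averaging along a Markov process. Error bars for these averages rest on a central limit theorem (CLT), and exponential convergence to stationarity is the usual way to obtain one. For heavy-tailed targets, both often fail [7].

Yang, Łatuszyński and Roberts [29] proposed moving the problem to the sphere, where infinity becomes a single point $N$. Bell, Łatuszyński and Roberts [4] developed adaptive versions of three resulting algorithms: the Stereographic Random Walk (SRW), the Stereographic Slice Sampler (SSS) and the SBPS. Their limit theorems rely on uniform ergodicity. For the SRW and SSS they assume $\pi(x)=O(|x|^{-2d})$, and for the SBPS a condition which implies $\limsup_{|x|\to\infty} x\cdot\nabla\log\pi(x)<\frac12-2d$. Later projections weaken the decay requirement to $O(|x|^{-d-1})$ [14] and to $O(|x|^{-d-\beta})$ for some $\beta>0$ [6]. Mixing time bounds under further conditions are given in [21].

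However, these bounds must hold in every direction, and a heavy-tailed posterior need not behave alike in all directions. The product of $d$ Student distributions with $\nu$ degrees of freedom decays like $|x|^{-\nu-1}$ along the axes, so it violates all of the bounds once $d\ge\nu+1$. Nonlinear models can produce curved ridges, which may narrow or branch. On the sphere, these become cusps at $N$ on which the density is unbounded.

The theory of the Bouncy Particle Sampler [5] does not cover such targets either. It uses explicit Lyapunov functions [9, 11], or a Poincaré inequality together with curvature bounds [1, 19]. The result closest to ours is that of Mijatović and Niraj [20], who prove exponential convergence of a tempered sampler for heavy tails, with explicit rates. They assume a weighted Poincaré inequality and, with their weight for polynomial tails, $|\nabla\log\pi(x)|=O(1/|x|)$. The latter fails on the sides of a narrow ridge.

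In this paper we replace conditions on the shape of $\pi$ by a condition on the formula that defines it:

- we prove that the SBPS is exponentially ergodic for every tame target with a finite mean and polynomially bounded log-derivatives;
- for a damped SBPS, we show within the same class that exponential ergodicity is equivalent to the existence of some finite moment;
- we extend the strong law and CLT of [4] to all of these targets, for a slightly modified adaptation scheme;
- we give targets on which the SBPS outperforms the SSS by an unbounded factor, with computational cost taken into account. Whether this can happen is left open in [4, Section 5.2].

Tameness has long served a similar purpose in nonconvex optimisation [3], and Poincaré inequalities are known on subanalytic domains [26]. We know of no earlier use of it to prove exponential ergodicity of an MCMC algorithm.

Section 2 defines the algorithms and Section 3 states the results. In Section 4 we introduce escape fields and use them to prove the main theorem. Section 5 compares the three algorithms. The appendices contain the remaining proofs, including the construction of escape fields.

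## 2. Stereographic Samplers

We first fix notation for the projection, and then describe the processes.

### 2.1. The Projection

Let $d\ge2$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Given $\gamma=(\mu,\Sigma)$, with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite, set
$$y=\Sigma^{-1/2}(x-\mu),\qquad z=\frac{(2y,\ |y|^2-1)}{|y|^2+1}\in\mathbb S^d\setminus\{N\},$$
where $N=(0,\dots,0,1)$. We use this map to identify sets, functions and vector fields on the two spaces. The round metric becomes $\omega^2|dy|^2$, with $\omega=2/(1+|y|^2)$. We write $\pi_\gamma$ for the density of $\pi$ with respect to surface measure $dz$.

Throughout, $\gamma$ ranges over a fixed compact set $\Gamma$. Positive constants $c,C$ may change from line to line and are uniform over $\Gamma$. With such constants,
$$\omega\asymp\langle x\rangle^{-2},\qquad |z-N|\asymp\langle x\rangle^{-1},\qquad |z-z'|\asymp\frac{|x-x'|}{\langle x\rangle\langle x'\rangle},\qquad \pi_\gamma(z)\asymp\pi(x)\langle x\rangle^{2d}.\tag{2.1}$$

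### 2.2. The Three Algorithms

The SRW [29] is the Metropolis algorithm whose proposal takes a Gaussian step in the tangent plane and then normalises.

The SSS [15] draws a level uniformly from $(0,\pi_\gamma(z))$ and a uniform great circle through $z$. It proposes points on the circle until one has density above the level. Each proposal is uniform on the arc containing $z$ that is cut out by the earlier proposals. Both chains are reversible.

The SBPS [29] has state $(z,v)$, where $v$ is a unit tangent vector at $z$. Following the idea of [27], we allow a position-dependent speed. Fix $\theta\in[0,1]$ and let
$$s(z)=|z-N|^\theta,\qquad U=-\log(s\,\pi_\gamma).$$
With $\nabla U$ denoting the spherical gradient, the process $\mathrm{SBPS}_\theta$ evolves as follows:

- between events, it follows its great circle at speed $s(z)$;
- at rate $s(z)(v\cdot\nabla U(z))^+$, the velocity is reflected in the hyperplane orthogonal to $\nabla U(z)$;
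- at rate $\lambda$, the velocity is redrawn uniformly.

The case $\theta=0$ is exactly the SBPS of [4, 29]. We call the case $\theta=1$ the *damped* SBPS. The bounce rate is bounded away from $N$, so the process can only explode by reaching $N$ in finite time.

Let $\bar\pi$ be the law under which $z\sim\pi_\gamma$ and $v$ is uniform given $z$. We write $P_t$ for the semigroup, $P^0_t$ for the semigroup with $\lambda=0$, and $\Pi$ for averaging over $v$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2(\bar\pi)$. We call the process *exponentially ergodic* if $\|P_tf\|\le Ce^{-ct}\|f\|$ for all centred $f$. This implies exponential convergence in total variation from every initial law with a density in $\mathcal L^2(\bar\pi)$.

## 3. Convergence for Tame Targets

### 3.1. Tame Densities

A *structure* consists of a Boolean algebra of subsets of each $\mathbb R^n$, such that the whole family contains the semialgebraic sets and is closed under products and coordinate projections. Its sets, and functions whose graphs belong to it, are called *definable*. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. We call a function *tame* if it is definable in an o-minimal structure in which $\exp$ is also definable.

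We use three standard facts about o-minimal structures [10].

- **(T1)** Sets described by first-order formulas in definable sets and functions are definable. In particular, derivatives of definable functions are definable.
- **(T2)** A definable family of nonempty sets has a definable choice function.
- **(T3)** A definable function on a half-line $(R_0,\infty)$ is eventually $C^1$ and monotone.

By [28, 25], there is a single o-minimal structure that contains $\exp$ and is closed under antiderivatives of continuous functions of one variable. Hence any finite formula in arithmetic operations, real powers, $\exp$, $\log$, and the Gaussian and Student distribution functions is tame. The standard example of a function that is not tame is $\sin$ on the whole real line.

### 3.2. Exponential Ergodicity

We make three assumptions.

**Assumption 3.1.** The density $\pi$ is positive, $C^2$ and tame.

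**Assumption 3.2.** For some $m\ge0$, we have $|\nabla\log\pi(x)|+|\nabla^2\log\pi(x)|\le C\langle x\rangle^m$.

Both can be checked by inspecting the formula for $\pi$. They hold for logistic, probit and robit regression with Student priors. They also hold for polynomial or smooth neural network regression (with tanh or softplus units, say) with Student priors and Gaussian or Student errors of known scale. They are preserved by finite mixtures.

**Assumption 3.3.** $\mathbb E_\pi|X|^a<\infty$ for some $a>0$ with $a\ge1-\theta$.

For the ordinary SBPS this asks for a finite mean. For the damped SBPS any finite moment will do, so Cauchy priors are included. The restriction $a\ge1-\theta$ is used only to rule out explosion.

**Theorem 3.4 (Exponential Ergodicity).** *Under Assumptions 3.1–3.3, the process $\mathrm{SBPS}_\theta$ is non-explosive from almost every state and leaves $\bar\pi$ invariant. There is $c>0$ such that, for all $\gamma\in\Gamma$, $\lambda>0$, $t\ge0$ and centred $f\in\mathcal L^2(\bar\pi)$,*
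$$\|P_tf\|\le2\exp\Big(-\frac{c\lambda t}{1+\lambda^2}\Big)\|f\|.\tag{3.1}$$

The proof is in Section 4. The constant $c$ depends on $\pi$, $\theta$ and $\Gamma$, and our argument does not give its value. The next result, proved in Appendix A.2, shows that each of the three assumptions is needed.

**Proposition 3.5 (Role of the Assumptions).**

(a) *If the damped SBPS is exponentially ergodic, then $\mathbb E_\pi|X|^a<\infty$ for some $a>0$.*

(b) *Theorem 3.4 is false if tameness is omitted.*

(c) *Theorem 3.4 is false if Assumption 3.2 is omitted.*

Thus, under Assumptions 3.1 and 3.2, the damped SBPS is exponentially ergodic if and only if $\pi$ has a finite moment of some positive order.

### 3.3. The Adaptive Algorithm

As in [4, 8, 17], we adapt increasingly rarely. Take deterministic lags $t_k\asymp k^\beta$ with $\beta>0$, and put $T_0=0$ and $T_k=t_1+\dots+t_k$. At time $T_{k-1}$ we choose $\xi_k=(\gamma_k,\lambda_k)$ by any rule based on the past. We then keep the position in $\mathbb R^d$, redraw the velocity, and run $\mathrm{SBPS}_\theta$ with parameter $\xi_k$ until time $T_k$.

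**Assumption 3.6.** The law of $X_0$ has a density in $\mathcal L^2(\pi)$ with respect to $\pi$. Each $\xi_k$ takes values in a deterministic set $\Xi_k$ of at most $Ck^C$ points, and all the $\Xi_k$ lie in one compact subset of $\Gamma\times(0,\infty)$.

Any estimator confined to a compact set meets the second condition once it is rounded to $O(\log k)$ digits. For bounded $f$, write $\widehat f_t=t^{-1}\int_0^tf(X_u)\,du$, and let $\sigma^2(\xi)$ be the asymptotic variance of $\widehat f_t$ when the parameter is fixed at $\xi$.

**Theorem 3.7 (Asymptotics of the Adaptive SBPS).** *Suppose that Assumptions 3.1–3.3 and 3.6 hold, and let $f$ be bounded.*

- *If $\epsilon<\min(\frac12,\frac\beta{1+\beta})$, then $t^\epsilon(\widehat f_t-\pi(f))\to0$ almost surely and in $\mathcal L^p$ for every $p<\infty$.*
- *If $\beta>1$ and $\sigma^2(\xi_k)$ converges in probability to a constant $\sigma^2_\infty$, then $\sqrt t\,(\widehat f_t-\pi(f))\to\mathcal N(0,\sigma_\infty^2)$ in distribution.*

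These are the rates obtained in [4] under uniform ergodicity. The proof, in Appendix A.3, uses only (3.1) and needs no small sets.

## 4. Escape Fields and Conductance

### 4.1. Escape Fields

For a vector field $F$, write
$$\operatorname{div}_\pi F=\pi^{-1}\operatorname{div}(\pi F)=\operatorname{div}F+F\cdot\nabla\log\pi.$$
This is the relative rate of change of the mass of a small set carried by $F$, so it does not depend on coordinates. Statements about derivatives of Lipschitz fields are meant almost everywhere.

We call $F$ an *escape field* if it is globally Lipschitz on $\mathbb R^d$ and $\operatorname{div}_\pi F\le-1$ outside a compact set. Radial drift conditions make a multiple of $F(x)=x$ an escape field. This choice fails on a narrow ridge, because it expands volume in all $d$ directions while the ridge extends in only a few. For a product of Student distributions one can instead take $F_i(x)=x_i\log\langle x_i\rangle/\log\langle x\rangle$ for large $|x|$, which gives $\operatorname{div}_\pi F\le-\nu+o(1)$. The next theorem provides such a field in general.

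**Theorem 4.1 (Escape Fields).** *Let $\pi$ satisfy Assumptions 3.1 and 3.2, with $\mathbb E_\pi|X|^a<\infty$ for some $a>0$.*

(a) *If $\pi(x)\ge c\langle x\rangle^{-M}$ for some $c,M>0$, then $\pi$ has an escape field.*

(b) *In all cases, there are $c,C,M>0$ and a Lipschitz field $F$ with*
$$\operatorname{div}_\pi F\le-1+C\,\mathbb 1_{\mathcal H},\qquad\text{where }\ \mathcal H=\{x:\pi(x)\ge c\langle x\rangle^{-M}\}.$$

We call $\mathcal H$ the *heavy region*. Part (b) deals with directions in which $\pi$ decays faster than any polynomial. The theorem is proved in Appendix B.

### 4.2. A Virial Inequality

We now turn to the dynamics. Let $\mathcal Rf(z,v)=f(z,-v)$.

**Lemma 4.2 (Stationarity and Reversal).** *If $\pi$ is positive and $C^2$ and $\mathbb E_\pi|X|^{1-\theta}<\infty$, then for every $\lambda\ge0$ the process started from $\bar\pi$ is non-explosive and stationary. Moreover, $(P^0_t)^*=\mathcal RP^0_t\mathcal R$.*

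The proof is in Appendix A.1. It follows that $P^0_t$ is a strongly continuous contraction semigroup on $\mathcal L^2(\bar\pi)$. If $\mathcal A$ is its generator, then $P_t$ has generator $\mathcal A+\lambda(\Pi-I)$. For Borel $A\subset\mathbb R^d$, define
$$J=\int_0^\infty e^{-t}P^0_t\,dt,\qquad Q(A)=\langle\mathbb 1_A,J\mathbb 1_{A^c}\rangle.$$
So $Q(A)$ is the stationary flow out of $A$ over an exponential time, without refreshment.

To bound $Q(A)$ from below we use test functions that are linear in the velocity, as is usual in hypocoercivity [1, 19]. The bounce term is unbounded, but it can be absorbed into a positive weight on $\operatorname{div}_\pi G$. As a result, no derivative of $\pi$ appears in the error. For a vector field $G$ on $\mathbb R^d$, write $[G](x)=|\nabla G(x)|+|G(x)|/\langle x\rangle$, with Euclidean norms.

**Lemma 4.3 (Virial Inequality).** *For every Borel set $A$ there are functions $u,q:\mathbb R^d\to[0,1]$ with*
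$$\int q\,d\pi=2Q(A),\qquad|u-\mathbb 1_A|\le2d\,q,\tag{4.1}$$
*such that every compactly supported $H^1$ vector field $G$ satisfies*
$$\Big|\int u\operatorname{div}(\pi G)\,dx\Big|\le C\int[G]\,q\,d\pi.\tag{4.2}$$
*If instead $G$ is globally Lipschitz and $\operatorname{div}(\pi G)\le-g$ for some integrable $g$, then*
$$\int ug\,dx\le C\,\|[G]\|_\infty\,Q(A).\tag{4.3}$$

*Proof of Lemma 4.3.* Let $n=\nabla U/|\nabla U|$, with any measurable choice of unit vector where $\nabla U=0$. Put $b(z,v)=2d\,((v\cdot n)^+)^2$, so that $0\le b\le2d$ and $\Pi b=1$. The function $h=J^*\mathbb 1_A$ takes values in $[0,1]$, has integral $\pi(A)$, and has integral $Q(A)$ over $A^c$. Hence (4.1) holds with
$$u=\Pi(bh),\qquad q=\Pi|h-\mathbb 1_A|.$$

By density, it is enough to prove (4.2) for smooth $G$. Working on the sphere, set
$$\psi=\frac{G\cdot v}{s},\qquad H=v\cdot\nabla_vG-(G\cdot v)(v\cdot\nabla\log s).$$
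The transport part of $\mathcal A\psi$ is $H$, and the bounce part is $-d^{-1}b\,G\cdot\nabla U$. The function $H$ is a quadratic form in $v$, and the definition of $U$ gives $\operatorname{div}_\pi G=\operatorname{tr}H-G\cdot\nabla U$. Therefore
$$d\,\mathcal A\psi=b\operatorname{div}_\pi G+W,\qquad W=d\,H-b\operatorname{tr}H,\qquad\Pi W=0.$$
Since $J\mathcal A\psi=J\psi-\psi$, we have $\langle h,\mathcal A\psi\rangle=\langle h-\mathbb 1_A,\psi\rangle$. Also $\langle\mathbb 1_A,W\rangle=0$. Together these give
$$\int u\operatorname{div}_\pi G\,d\pi=\langle h-\mathbb 1_A,\ d\,\psi-W\rangle.$$

It remains to check that $|\psi|+|H|\le C[G]$. Express $G$ in the coordinates $y$, and let $\hat v$ be the Euclidean unit vector in the direction of $v$. As the metric is conformal,
$$v\cdot\nabla_vG=\hat v\cdot(\nabla_yG)\hat v+G\cdot\nabla_y\log\omega=O([G]).$$
By (2.1), the spherical length of $G$ is at most $C[G]/\langle x\rangle$, while $1/s$ and $|\nabla\log s|$ are at most $C\langle x\rangle$. This proves (4.2).

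For (4.3), apply (4.2) to $\chi(x/r)G(x)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin. For $r\ge1$, the gradient of $\chi(x/r)$ is $O(1/\langle x\rangle)$, and it tends to zero pointwise. The claim follows by dominated convergence as $r\to\infty$. ∎

### 4.3. Conductance

Our first application is local. It uses Bogovskii's theorem [13, Section III.3]: if $\Omega$ is a cube of side $\tau$ and $g\in\mathcal L^2(\Omega)$ has integral zero, then $g=\operatorname{div}V$ for some $V\in H_0^1(\Omega)$ with $\|\nabla V\|_2+\tau^{-1}\|V\|_2\le C_d\|g\|_2$.

**Lemma 4.4 (Local Conductance).** *Let $\Omega$ be a cube of side $\tau$ with $\tau(1+\sup_\Omega|\nabla\log\pi|)\le C_0$. Then, with $q$ as in Lemma 4.3 and $C$ depending on $C_0$,*
$$\min\{\pi(\Omega\cap A),\pi(\Omega\setminus A)\}\le C\int_\Omega q\,d\pi.$$

*Proof of Lemma 4.4.* All norms in this proof are in $\mathcal L^2(\Omega,dx)$. Let $\bar u$ be the Lebesgue average of $u$ over $\Omega$. Solve $\operatorname{div}V=u-\bar u$, and apply (4.2) to $G=V/\pi$. Since $\pi[G]\le|\nabla V|+|V|(1+|\nabla\log\pi|)$, we obtain $\|u-\bar u\|_2^2\le C\|u-\bar u\|_2\|q\|_2$. By (4.1) and $q\le1$,
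$$\|\mathbb 1_A-\bar u\|_2^2\le C\int_\Omega q\,dx.$$
The left side is at least a quarter of the smaller of the volumes of $\Omega\cap A$ and $\Omega\setminus A$. Finally, $\pi$ varies by a bounded factor on $\Omega$. ∎

**Lemma 4.5 (Global Conductance).** *Under Assumptions 3.1–3.3, there is $c>0$ such that $Q(A)\ge c\,\pi(A)$ whenever $\pi(A)\le\frac12$.*

A small set is split into three parts. Its part in the nearby heavy region is handled by Lemma 4.4, its distant part by Theorem 4.1(a), and the rest by Theorem 4.1(b).

*Proof of Lemma 4.5.* Take $M$ and $\mathcal H$ from Theorem 4.1(b). Applying (4.3) to the field given there, and using (4.1), we get
$$\pi(A)\le CQ(A)+C\pi(A\cap\mathcal H).\tag{4.4}$$
Let $K=M+dm+1$ and define $r$ by $\pi(A)=r^{-K}$. Suppose first that $r$ is large.

Tile $\mathbb R^d$ by cubes of side $r^{-m}$. Each cube meeting $\mathcal H\cap\{|x|\le r\}$ satisfies the hypothesis of Lemma 4.4 with $C_0$ independent of $r$. Its mass is at least $cr^{-M-dm}\ge2\pi(A)$, so the minimum in that lemma is $\pi(\Omega\cap A)$. Summing over these cubes,
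$$\pi(A\cap\mathcal H\cap\{|x|\le r\})\le CQ(A).\tag{4.5}$$

Next let $M'=d+2K+2$. The density proportional to $\pi+\langle x\rangle^{-M'}$ satisfies the hypotheses of Theorem 4.1(a), possibly with other values of $m$ and $a$. Its escape field $F$ does not depend on $r$. Since $|\operatorname{div}(\langle x\rangle^{-M'}F)|\le C\langle x\rangle^{-M'}$, we have $\operatorname{div}(\pi F)\le-\pi+C\langle x\rangle^{-M'}$ outside a compact set.

Let $\chi$ equal $0$ for $|x|\le\sqrt r$, equal $1$ for $|x|\ge r$, and be linear in $\log|x|$ in between. Then $[\chi F]\le C$ and
$$\operatorname{div}(\pi\chi F)\le-\chi\pi+C\chi\langle x\rangle^{-M'}+\frac{C\pi}{\log r}.$$
The middle term has integral at most $Cr^{-K-1}=C\pi(A)/r$. Hence (4.3), (4.1) and $0\le u\le1$ give
$$\pi(A\cap\{|x|\ge r\})\le CQ(A)+\frac{C\pi(A)}{\log r}.\tag{4.6}$$
Substituting (4.5) and (4.6) into (4.4) proves the claim when $\pi(A)\le\epsilon_0$, for some $\epsilon_0>0$.

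For $\epsilon_0\le\pi(A)\le\frac12$, apply Lemma 4.4 to a fixed cube of mass at least $1-\epsilon_0/2$. This gives $\epsilon_0/2\le CQ(A)$. ∎

### 4.4. Proving the Main Theorem

By Lemma 4.2, $\Pi J$ is a reversible Markov operator on functions of the position. Cheeger's inequality [18] says that such an operator has spectral gap at least $c^2/8$ if its conductance is at least $c$. So there is $c_*>0$ with
$$\langle g,g-Jg\rangle\ge c_*\|g\|^2\qquad\text{for all centred }g\in\mathcal L^2(\pi).\tag{4.7}$$
We pass to $P_t$ by showing that a function which decays slowly gives rise to a nearly invariant function of the position.

*Proof of Theorem 3.4.* Let $f$ be centred with $\|f\|=1$. Write $f_t=P_tf$, and $g^\perp=g-\Pi g$ for any $g$. Put
$$\Delta=1-\|f_2\|^2,\qquad\delta^2=(\lambda+\lambda^{-1})\Delta.$$
We show that $\delta\ge c$, and for this we may assume $\delta\le\frac16$. Since $\mathcal A$ is dissipative, $2\lambda\int_0^2\|f_t^\perp\|^2dt\le\Delta$. Hence
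$$\int_0^2\|f_t^\perp\|^2dt\le\delta^2,\qquad\lambda\int_0^2\|f_t^\perp\|\,dt\le\delta.$$
Choose $t_0\in[0,1]$ with $\|f_{t_0}^\perp\|\le\delta$, and let $g=\Pi f_{t_0}$. Duhamel's formula gives $\|P_t^0g-f_{t_0+t}\|\le2\delta$ for $t\in[0,1]$. For these $t$ it follows that $1\ge\|g\|\ge\|P_t^0g\|\ge1-3\delta$, and also that $\int_0^1\|(P_t^0g)^\perp\|^2dt\le9\delta^2$.

The isometry $\mathcal R$ fixes functions of the position and commutes with $\Pi$. By Lemma 4.2,
$$\langle P^0_{2t}g,g\rangle=\langle P_t^0g,\mathcal RP_t^0g\rangle\ge\|P_t^0g\|^2-2\|(P_t^0g)^\perp\|^2.$$
Thus $\phi(t)=\|P_t^0g-g\|$ satisfies $\int_0^2\phi(t)^2dt\le C\delta$. The function $\phi$ is subadditive, so $\phi(2)\le\int_0^2\phi(t)\,dt$ and $\phi(2k+t)\le k\phi(2)+\phi(t)$. Therefore
$$\|g-Jg\|\le\int_0^\infty e^{-t}\phi(t)\,dt\le C\sqrt\delta.$$
By (4.7), $c_*/2\le C\sqrt\delta$, which is the required bound.

We have shown that $\|P_2f\|^2\le(1-c\lambda/(1+\lambda^2))\|f\|^2$ for all centred $f$. Iterating gives (3.1). ∎

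As a by-product, take $\theta=1$ in (4.7) and use $g-Jg=-J\mathcal Ag$. This gives $\operatorname{Var}_\pi(g)\le C\int\langle x\rangle^2|\nabla g|^2d\pi$ for $g\in C_c^1$. So the weighted Poincaré inequality used in [20] for polynomial tails holds for every target in Theorem 4.1.

## 5. Comparing the Algorithms on Ridges

On the basis of simulations with spherically symmetric targets, [4] recommends the SSS, and reports finding no target on which the SBPS repays its cost. Ridges provide such targets. The SBPS keeps its velocity along a ridge while it bounces between the sides, whereas the SSS must shrink its step to the width of the ridge. Failures of the SRW for heavy tails are already known [29, 7], and we include it because the same proof applies.

**Theorem 5.1 (Separation).** *Let $\pi(x)\propto\prod_{i=1}^d(\nu+x_i^2)^{-(\nu+1)/2}$. Fix any $\gamma$, any SRW step size and any $\lambda>0$, and start each algorithm in stationarity.*

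(a) *If $1<\nu<2d-1$, the SBPS is exponentially ergodic, but neither the SRW nor the SSS has a spectral gap.*

(b) *Let $d\ge5$, $2<\nu<4$ and $f(x)=x_1$. The average $\widehat f_n$ over $n$ steps of the SRW or SSS satisfies $n\operatorname{Var}(\widehat f_n)\to\infty$. The SBPS satisfies $\sup_tt\operatorname{Var}(\widehat f_t)<\infty$, and it can be simulated exactly with a finite expected number of gradient evaluations per unit time.*

*Proof of Theorem 5.1.* The convergence and variance claims for the SBPS follow from Theorem 3.4. Since $\nabla\log\pi$ is bounded, the bounce rate is at most $C\langle x\rangle^2$. Poisson thinning against this bound uses $C\,\mathbb E_\pi\langle X\rangle^2$ gradient evaluations per unit time on average, which is finite for $\nu>2$.

For the two reversible chains, we claim that the transition density for $z'\ne z$ is at most
$$C\min\Big(1,\frac{\pi_\gamma(z')}{\pi_\gamma(z)}\Big)\big(|z-z'|^{-d}+|z+z'|^{1-d}\big).\tag{5.1}$$
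For the SRW this holds because the proposal density is bounded.

For the SSS, parametrise the great circle by $[0,1)$, with $z$ at $0$. The proposals can be generated from an iid uniform sequence by discarding points outside the current arc. If the $k$th point falls at $t$, it is kept only if one of the two arcs joining it to $0$ contains no earlier point. So the intensity of proposals at $t$ is at most
$$\sum_{k\ge1}\big((1-t)^{k-1}+t^{k-1}\big)=\frac1t+\frac1{1-t}.$$
To move to $z'$, the independent level must also lie below $\pi_\gamma(z')$. Polar coordinates on the sphere now give (5.1).

Let $g(x)=(1-|x_1/R-2|)^+$ for large $R$, and let $\mathcal E$ be the Dirichlet form of either chain. We bound $\mathcal E(g)$ using (5.1) and $\min(p,p')\le\sqrt{pp'}$. By symmetry we may restrict the double integral to $x_1\in[R,3R]$, so that $z$ is near $N$. The term $|z+z'|^{1-d}$ is then at most $C|z-z'|^{-d}$ unless $z'$ lies in the southern hemisphere. There $\pi_\gamma$ is bounded, and the term has bounded integral in $z'$. By (2.1),
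$$\mathcal E(g)\le C\int_{R\le x_1\le3R}\sqrt{\pi(x)}\left(\int\sqrt{\pi(x')}\,\frac{(g(x)-g(x'))^2}{|x-x'|^d}\,dx'+\langle x\rangle^{-d}\right)dx.$$

Each factor of $\sqrt\pi$ lies in $\mathcal L^1\cap\mathcal L^2$, since $\nu>1$. Put $t=|x_1-x_1'|$. Integrating out the last $d-1$ coordinates of both $x$ and $x'$ replaces $|x-x'|^{-d}$ by at most $C\min(t^{-1},t^{-d})$, where the first bound is Young's inequality. Splitting at $t=R/2$ gives
$$\mathcal E(g)\le CR^{-\nu-2}\int_0^R\min(t,t^{2-d})\,dt+CR^{(1-\nu)/2-d}.$$
In case (a) this is $o(R^{-\nu})$, while $\operatorname{Var}_\pi(g)\asymp R^{-\nu}$. So there is no spectral gap.

In case (b) it is $O(R^{-\nu-2})$, while $\pi(fg)\ge cR^{1-\nu}$. Let $e_f$ be the spectral measure of $f$. The Cauchy–Schwarz inequality gives
$$\int\frac{e_f(dt)}{1-t}\ge\frac{\pi(fg)^2}{\mathcal E(g)}\ge cR^{4-\nu}$$
for all large $R$. Hence $\lim_n n\operatorname{Var}(\widehat f_n)=\int\frac{1+t}{1-t}\,e_f(dt)=\infty$. ∎

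## 6. Discussion

The original argument for stereographic MCMC is that a bounded density on a compact space is easy to sample. Our results show that the SBPS remains exponentially ergodic when the projected density is unbounded and highly anisotropic, provided that it is tame and has polynomially bounded log-derivatives. By Theorem 5.1, the SRW and SSS do not share this property. We end with three questions.

- *Rates.* Our constants are not explicit, and no useful bound can hold across a class that contains arbitrarily multimodal targets. Lemma 4.3 is quantitative, however, so an explicit escape field could give dimension-dependent bounds for a particular model.
- *Funnels.* Scale parameters on a logarithmic scale often violate Assumption 3.2. The counterexample in Proposition 3.5(c) is a funnel whose log-scale is heavy-tailed. We do not know whether a moment condition on $|\nabla^2\log\pi|$ could replace the assumption.
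- *Starting points.* We treat absolutely continuous initial laws. Bounds from every deterministic starting point might also remove the rounding in Assumption 3.6.

## Appendix A. Further Proofs

### A.1. Stationarity and Reversal

*Proof of Lemma 4.2.* First let $\lambda=0$, and kill the process if it reaches $N$. The deterministic flow, the reflections and the map $v\mapsto-v$ all preserve the measure $\mathsf m=s^{-1}dz\,dv$, and $\bar\pi=e^{-U}\mathsf m$. Write $\chi(z,v)$ for the bounce rate.

A surviving path on $[0,t]$ is determined by its initial state and its bounce times $t_1<\dots<t_k$. With respect to $\mathsf m\otimes dt_1\cdots dt_k$, its density is
$$\exp\Big(-U(z_0)-\int_0^t\chi(z_u,v_u)\,du\Big)\prod_{i=1}^k\chi(z_{t_i},v_{t_i-}).$$
Reversing time and flipping the velocity preserves the reference measure. It also preserves the density, because
$$\chi(z_u,v_u)-\chi(z_u,-v_u)=\tfrac d{du}U(z_u),\qquad\chi(z_{t_i},v_{t_i-})=\chi(z_{t_i},-v_{t_i}).$$
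Thus $(P_t^0)^*=\mathcal RP_t^0\mathcal R$ for the killed process. In particular, $\bar\pi P_t^0\le\bar\pi$.

Let $\mathcal C_r=\{|z-N|<r\}$. A path that starts outside $\mathcal C_r$ and reaches $N$ must first spend time at least $r^{1-\theta}$ in $\mathcal C_r$. The expected time spent there up to time $t$ is at most $t\,\pi(\mathcal C_r)$. So the probability of explosion by time $t$ is at most $(1+tr^{\theta-1})\pi(\mathcal C_r)$. By (2.1) and the moment assumption, this tends to $0$ as $r\to0$.

Hence no mass is lost, and $\bar\pi$ is invariant. Refreshments preserve $\bar\pi$ and occur at independent Poisson times, so the case $\lambda>0$ follows. ∎

### A.2. The Role of the Assumptions

*Proof of Proposition 3.5.* (a) Choose $t$ such that $\|P_tf\|\le\frac14\|f\|$ for centred $f$. When $\theta=1$, (2.1) shows that $\log\langle X\rangle$ changes by at most a constant $K$ in time $t$. Let $A_r=\{\log\langle x\rangle>r\}$. Then
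$$\pi(A_{r+K})=\langle\mathbb 1_{A_{r+K}},P_t\mathbb 1_{A_r}\rangle\le\pi(A_{r+K})\pi(A_r)+\tfrac14\sqrt{\pi(A_{r+K})\pi(A_r)}.$$
Once $\pi(A_r)\le\frac12$, this gives $\pi(A_{r+K})\le\frac14\pi(A_r)$. So some moment of positive order is finite.

(b) The density $\pi\propto\exp(-(2+\sin\langle x\rangle)\langle x\rangle^2)$ satisfies all the other hypotheses. Let $r\to\infty$ with $\sin r=1$. The set $A=\{\langle x\rangle>r\}$ has mass at least $e^{-(1+o(1))r^2}$. The shell $\{r-\frac12\le\langle x\rangle\le r\}$ has mass at most $e^{-2r^2}$, and crossing it takes time at least $cr^{-2}$. In stationarity, therefore,
$$\mathbb P(X_0\in A,\ X_t\notin A)\le(1+Ctr^2)e^{-2r^2}=o(\pi(A)).$$
So $P_t$ has norm $1$ on centred functions, for every $t$.

(c) Let $d=3$ and $\gamma=(0,I_3)$. Let $X_1$ be Student with two degrees of freedom and, given $X_1$, let $(X_2,X_3)\sim\mathcal N(0,e^{-2\langle X_1\rangle}I_2)$. This target satisfies Assumptions 3.1 and 3.3.

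By rotational symmetry, the angular momentum $\mathcal J=z_2v_3-z_3v_2$ is conserved between refreshments. Under $\bar\pi$, the variable $\log|\mathcal J|$ is the sum of $\frac12\log(z_2^2+z_3^2)$ and a square-integrable variable independent of $z$. The first term equals $-\langle X_1\rangle$ up to a square-integrable error, so it has infinite variance.

Let $f_k$ be the truncation of $\log|\mathcal J|$ to $[-k,k]$. Then $\operatorname{Var}(f_k)\to\infty$, while $\mathcal Af_k=0$ and $\|f_k-\Pi f_k\|\le C$. Exponential ergodicity would make
$$f_k-\bar\pi(f_k)=\lambda\int_0^\infty P_t(f_k-\Pi f_k)\,dt$$
bounded in $\mathcal L^2$, which is a contradiction. ∎

### A.3. The Adaptive Algorithm

We transfer moment bounds from the stationary process to each epoch. We then use a martingale decomposition, as in [2, 17].

*Proof of Theorem 3.7.* Let $h_k$ be the density of $X_{T_{k-1}}$ with respect to $\pi$. Let $h_{k,\xi}\le h_k$ be the density of its law restricted to the event $\{\xi_k=\xi\}$. These exist by induction, so there is no explosion, and
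$$h_{k+1}=\sum_{\xi\in\Xi_k}\Pi(P^\xi_{t_k})^*h_{k,\xi}.$$
By (3.1), $\|h_{k+1}\|\le1+2e^{-ct_k}|\Xi_k|\,\|h_k\|$. Hence $\sup_k\|h_k\|<\infty$.

Let $\Psi_\xi$ be functionals of the path in epoch $k$, and let $\|\cdot\|_{p,\xi}$ denote the $\mathcal L^p$ norm for the stationary process with parameter $\xi$. Summing over $\Xi_k$ and using the Cauchy–Schwarz inequality, we get $\mathbb E|\Psi_{\xi_k}|^{p'}\le Ck^C\max_\xi\|\Psi_\xi\|_{2p',\xi}^{p'}$. So for any $p<\infty$ and $\delta>0$, a large enough $p'$ gives
$$\|\Psi_{\xi_k}\|_p\le Ck^\delta\max_\xi\|\Psi_\xi\|_{2p',\xi}.\tag{A.1}$$

Assume $\pi(f)=0$ and write $I(t)=\int_0^tf(X_u)\,du$. By interpolation, $P_t$ decays exponentially on centred functions in $\mathcal L^p$ for $2\le p<\infty$, uniformly in $\xi$. We claim that
$$\|I(t)\|_{p,\xi}\le C\sqrt t,\qquad\|\mathbb E[I(t)\mid X_0]\|_{p,\xi}\le C,\qquad\|\mathbb E[I(t)^2\mid X_0]-t\sigma^2(\xi)\|_{p,\xi}\le C.\tag{A.2}$$
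For the first bound, let $g=\int_0^\infty P_uf\,du\in\mathcal L^p$. Then $I(t)+g(Z_t,V_t)$ is a martingale whose unit-time increments are bounded in $\mathcal L^p$, so Burkholder's inequality applies. The second bound is immediate from the decay of $P_uf$. For the third, use
$$\mathbb E[I(t)^2\mid X_0]=2\iint_{u+u'\le t}\Pi P_u(fP_{u'}f)\,du\,du',\qquad\sigma^2(\xi)=2\int_0^\infty\langle f,P_{u'}f\rangle\,du',$$
together with $\|P_u(fP_{u'}f)-\langle f,P_{u'}f\rangle\|_p\le Ce^{-c(u+u')}$.

Now return to the adaptive process. Let $\mathcal F_k$ be the history up to and including the choice of $\xi_k$. Write the integral of $f$ over epoch $k$ as $B_k+D_k$, where $B_k$ is its conditional mean given $\mathcal F_k$. By (A.1) and (A.2),
$$\|B_k\|_p\le Ck^\delta,\qquad\|D_k\|_p\le Ck^\delta\sqrt{t_k},\qquad\|\mathbb E[D_k^2\mid\mathcal F_k]-t_k\sigma^2(\xi_k)\|_1\le Ck^{2\delta}.$$
For $T_n\le t<T_{n+1}$ we have $n\asymp t^{1/(1+\beta)}$ and
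$$I(t)=\sum_{k\le n}D_k+\sum_{k\le n}B_k+\int_{T_n}^tf(X_u)\,du.\tag{A.3}$$
These terms have $\mathcal L^p$ norms $O(n^\delta\sqrt t)$, $O(n^{1+\delta})$ and $O(n^{\delta+\beta/2})$, the first by Burkholder's inequality.

Taking $\delta$ small, we obtain $\|t^\epsilon\widehat f_t\|_p\le C_pt^{-\epsilon'}$ with $\epsilon'>0$ independent of $p$. The Borel–Cantelli lemma gives almost sure convergence along the integers. Since $f$ is bounded, this extends to all $t$.

If $\beta>1$, the last two terms of (A.3) are $o(\sqrt t)$ in $\mathcal L^2$. Since $\sigma^2$ is bounded and $T_n/t\to1$, we have $t^{-1}\sum_{k\le n}\mathbb E[D_k^2\mid\mathcal F_k]\to\sigma_\infty^2$ in $\mathcal L^1$. Also $t^{-2}\sum_{k\le n}\mathbb ED_k^4=O(n^{4\delta-1})\to0$, which gives the Lindeberg condition. The martingale CLT [16, Corollary 3.1] completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

We build the field on one shell $|x|\asymp R$ at a time. Tameness supplies suitable values at any bounded number of points, and a selection theorem turns these into a Lipschitz field. We then smooth this field, at a different scale in each direction, so that its divergence can be computed.

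Lipschitz vector fields adapted to tame sets go back to the stratifications of Mostowski [22] and Parusiński [23]. The idea of testing them along arcs also comes from that theory (see [24]). We do not use those results, since we need control of the divergence as well. Our main external input is the following.

**Theorem B.1 (Fefferman and Shvartsman [12, Theorem 1.1]).** *For each $n$ there is $\kappa_n\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits a $K$-Lipschitz selection, then the whole space admits a $\kappa_nK$-Lipschitz selection.*

A selection on a subset of $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant, by Kirszbraun's theorem. We also use a standard fact about symmetric matrices. If $g:\mathbb R\to\mathbb R$ is $K$-Lipschitz, then in the Frobenius norm
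$$|g(T)-g(T')|\le K|T-T'|.\tag{B.1}$$
Indeed, if $Te=re$ and $T'e'=r'e'$, then $e\cdot(g(T)-g(T'))e'=(g(r)-g(r'))\,e\cdot e'$, and we can sum the squares over two eigenbases.

Write $\ell=\log\pi$. By Assumption 3.2, $\ell$ varies by $O(1)$ on the ball of radius $\langle x\rangle^{-m}$ about $x$. This ball has mass at most one, so
$$\ell(x)\le dm\log\langle x\rangle+C.\tag{B.2}$$
Let $B$ be the closed unit ball. For large $R$, set $L=\log R$ and $\rho=R^{-m-2}$, and define
$$D=\{R/8\le|x|\le8R\},\qquad D'=\{R/2\le|x|\le2R\},\qquad\Lambda(u)=\frac{\log|u|}{L}\,u,$$
with $\Lambda(0)=0$. Let $\mathcal X$ be a maximal $\rho$-separated subset of $D$. If $G$ is $K$-Lipschitz with $G(0)=0$, and $x,x'\in D$ satisfy $|x-x'|\le\rho$, then Assumption 3.2 gives
$$|(G\cdot\nabla\ell)(x)-(G\cdot\nabla\ell)(x')|\le CK/R,\qquad|\ell(x)-\ell(x')|\le C/R.\tag{B.3}$$
It is therefore enough to impose constraints on $\mathcal X$.

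Below, constants $c,C$ do not depend on $R$ or on the accuracy $\epsilon\in(0,1]$. We always take $R$ large, depending on $\epsilon$.

### B.1. Velocities for Finitely Many Points

Fix $M>0$. An *$\epsilon$-velocity* on a finite set $Y\subset D$ is a map $w:Y\cup\{0\}\to\mathbb R^d$ with $w(0)=0$ such that
$$|w(x)-w(x')-\Lambda(x-x')|\le\epsilon|x-x'|\qquad(x,x'\in Y\cup\{0\}),\tag{B.4}$$
$$\big|\max\{w(x)\cdot\nabla\ell(x),-M\}-\max\{\ell(x)/L,-M\}\big|\le\epsilon\qquad(x\in Y).\tag{B.5}$$
In words, a distance or density of size $R^\alpha$ should change at relative rate $\alpha$. If $Y$ is $\rho$-separated, then (B.4) makes $w$ an $(m+3)$-Lipschitz map.

**Lemma B.2 (Finite Configurations).** *Fix $n$, $\epsilon$ and $M$. For all large $R$, every $\rho$-separated set of at most $n$ points in $D$ has an $\epsilon$-velocity.*

This is the only place where tameness is used. If the lemma failed, the counterexamples would form a curve, and the derivative of that curve would be an $\epsilon$-velocity.

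*Proof of Lemma B.2.* It suffices to treat sets of exactly $n$ points. By (T1), the set of $R$ for which the claim fails is definable. If it is unbounded, it contains a half-line. By (T2) and (T3), there are then definable, eventually $C^1$ curves $x_1(R),\dots,x_n(R)$ which form a counterexample for every large $R$. Put $x_0=0$ and $w(x_i)=R\,x_i'(R)$.

For any definable function $g$, the function $Rg'(R)$ is eventually monotone. By l'Hôpital's rule,
$$\lim_{R\to\infty}Rg'(R)=\lim_{R\to\infty}\frac{g(R)}{\log R}\in[-\infty,\infty].\tag{B.6}$$
For $i\ne j$, write $x_i-x_j=e^g\hat u$ with $|\hat u|=1$. Then
$$w(x_i)-w(x_j)=Rg'\,(x_i-x_j)+|x_i-x_j|\,R\hat u'.$$
Since $\rho\le e^g\le16R$, the limit (B.6) is finite, and so $Rg'-g/L\to0$. The coordinates of $\hat u$ are bounded, so (B.6) also gives $R\hat u'\to0$. Thus (B.4) holds for large $R$.

Finally, apply (B.6) to $g=\ell(x_i(R))$. By (B.2), the limit is not $+\infty$, so the two maxima in (B.5) have the same finite limit. Hence $w$ is an $\epsilon$-velocity for large $R$, which is a contradiction. ∎

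### B.2. The Light Region

Fix a smooth $\chi\ge0$ supported in $\{\frac12\le|x|\le2\}$ such that the functions $\chi_k(x)=\chi(x/2^k)$, $k\in\mathbb Z$, sum to one away from the origin. Suppose that the fields $F_R$ are $K$-Lipschitz, with $|F_R|\le2KR$ on $D'$. Then, for any $k_0$, the field
$$F=\sum_{k\ge k_0}\chi_kF_{2^k}\tag{B.7}$$
is $CK$-Lipschitz.

*Proof of Theorem 4.1(b).* Assign the set $\{0\}$ to the origin, and assign to each $x\in\mathcal X$ the set
$$\big\{w:\ |w|\le(m+3)|x|,\ \ w\cdot\nabla\ell(x)\le\max\{\ell(x)/L,-M\}+1\big\}.$$
Lemma B.2 and Theorem B.1 give a selection $F_R$ with Lipschitz constant $\kappa_d(m+3)$. This constant does not depend on $M$. By (B.3), for large $|x|$ the field (B.7) satisfies
$$\operatorname{div}_\pi F(x)\le C_1+\sum_k\chi_k(x)\max\{\ell(x)/\log2^k,\,-M\},$$
with $C_1$ independent of $M$.

Choose $M=C_1+1$. Then $\operatorname{div}_\pi F\le-1$ whenever $|x|$ is large and $\pi(x)\le\langle x\rangle^{-M-1}$. By (B.2), $\operatorname{div}_\pi F$ is bounded above everywhere. The claim follows with exponent $M+1$, if $c$ is so small that $\mathcal H$ contains the remaining compact set. ∎

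For the rest of this appendix we assume the hypothesis of part (a). We can then fix $M$ so that $\ell/L\ge2-M$ on $D$ for all large $R$. Condition (B.5) becomes
$$|w(x)\cdot\nabla\ell(x)-\ell(x)/L|\le\epsilon.\tag{B.8}$$

### B.3. The Local Shape of the Target

Call a map $G$ from a subset of $\mathbb R^d$ containing $0$ into $\mathbb R^d$ *admissible* if it is $1$-Lipschitz, $G(0)=0$, and $|G\cdot\nabla\ell|\le1$ at the points of $\mathcal X$ in its domain. Define
$$\mathcal K(x)=\{G(x):G\text{ is admissible on }\mathbb R^d\}.$$
This set is compact, convex, symmetric and contained in $|x|B$. On a ridge, it is long in the directions along the ridge and short in those across it. For $x\in D$ it contains $cR^{-m}B$, as the fields $G(x)=\min(1,8|x|/R)\,w$ show.

**Lemma B.3 (Shape Matrices).** *There is a $C$-Lipschitz map $S$ from $\mathbb R^d$ to the positive semidefinite matrices such that $c\,\mathcal K(x)\subset S(x)B\subset C\,\mathcal K(x)$ for all $x\in D$. In particular, on $D$,*
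$$cR^{-m}I_d\preceq S\preceq CR\,I_d,\qquad|S\nabla\ell|\le C.\tag{B.9}$$

*Proof of Lemma B.3.* Let $n=d(d+1)/2$ and $C_2=(d2^n)^{1/2}$. Let $\Delta(x)$ be the largest determinant of a matrix with columns in $\mathcal K(x)$. Assign to $x$ the set of symmetric matrices
$$\{T\succeq0:\ TB\subset C_2\mathcal K(x),\ \det T\ge\Delta(x)\}.$$
It is compact, and it is convex because $\det^{1/d}$ is concave on positive semidefinite matrices.

Given at most $2^n$ points, choose for each point $d$ admissible fields whose values there attain $\Delta$. Use all these fields as the columns of a matrix $\mathbf G(x)$, and set $T=(\mathbf G\mathbf G^{\mathsf T})^{1/2}$. Then $T(x)B$ is the image of a unit ball under $\mathbf G(x)$, so it lies in $C_2\mathcal K(x)$. By the Cauchy–Binet formula, $\det T\ge\Delta$ at the given points. Moreover, $T$ is a diagonal block of the absolute value of the symmetric matrix
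$$\begin{pmatrix}0&\mathbf G\\\mathbf G^{\mathsf T}&0\end{pmatrix},$$
so it is $C$-Lipschitz by (B.1). Theorem B.1 now provides a $C$-Lipschitz selection $S$.

For $x\in D$ and $w\in\mathcal K(x)$, Cramer's rule bounds each coordinate of $S(x)^{-1}w$ by $C_2^{d-1}$. This gives the lower inclusion. The bounds (B.9) follow from the two inclusions and (B.3). ∎

**Lemma B.4 (Mass Bound).** *For $x\in D'$, we have $\pi(x)\det S(x)\le CR^{-a}$.*

We prove this by sweeping out a set of volume comparable to $\det S(x)$ on which $\pi$ is comparable to $\pi(x)$.

*Proof of Lemma B.4.* Let $\delta_1\le\dots\le\delta_d$ be the eigenvalues of $S(x)$, with orthonormal eigenvectors $e_j$. The field $G_j=S(\cdot)e_j/\delta_j$ is $(C/\delta_j)$-Lipschitz and equals $e_j$ at $x$. Let $\phi^j$ be its flow. For a small constant $\tau$, define
$$\Psi(t)=\phi^d_{t_d}\circ\dots\circ\phi^1_{t_1}(x),\qquad t\in\textstyle\prod_j[0,\tau\delta_j].$$
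Since the eigenvalues increase, Gronwall's inequality and induction show that the point stays within $C\tau\delta_j$ of $x$ during the $j$th flow. It therefore stays in $D$, and $G_j=e_j+O(\tau)$ along that flow.

Each map $\phi^j_{t_j}-\mathrm{id}$ is $C\tau$-Lipschitz. It follows that $\Psi(t)-\sum_jt_je_j$ is $C\tau$-Lipschitz in each $t_j$. For small $\tau$, we conclude that $|\Psi(t)-\Psi(t')|\ge\frac12|t-t'|$. So the image of $\Psi$ has volume at least $(\tau/2)^d\det S(x)$.

By (B.9), $|G_j\cdot\nabla\ell|\le C/\delta_j$ on $D$, so $\ell\ge\ell(x)-C$ on this image. Hence $\pi(x)\det S(x)\le C\pi(D)\le CR^{-a}$, by Markov's inequality. ∎

### B.4. A Velocity on the Whole Shell

We next show that $\epsilon$-velocities are unique up to errors in $C\epsilon S(x)B$, provided that they are defined at enough points.

**Lemma B.5 (Uniqueness of Velocities).** *Each $x\in\mathcal X$ belongs to a set $Y_x\subset\mathcal X$ of at most $d2^d+1$ points with the following property. Any two $\epsilon$-velocities $w,w'$ on sets containing $Y_x$ satisfy $w(x)-w'(x)\in C\epsilon S(x)B$.*

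*Proof of Lemma B.5.* Let $\zeta$ be a row of $S(x)^{-1}$. By Lemma B.3, $\zeta\cdot w\le C_3$ on $\mathcal K(x)$, for a constant $C_3$. Assign the set $\{0\}$ to the origin and the set $\{w:|w|\le|x'|,\ |w\cdot\nabla\ell(x')|\le1\}$ to each $x'\in\mathcal X$. At $x$, add the constraint $\zeta\cdot w\ge2\kappa_dC_3$.

There is no $\kappa_d$-Lipschitz selection. Indeed, dividing one by $\kappa_d$ and extending it would give an admissible field with $\zeta\cdot G(x)\ge2C_3$. By Theorem B.1, some set of at most $2^d$ points has no $1$-Lipschitz selection. (If the set assigned to $x$ is empty, take $\{x\}$.) Let $Y_x$ consist of $x$ and the nonzero points found in this way, over all $d$ rows.

Every admissible map $G$ on $Y_x\cup\{0\}$ must then violate each added constraint, and so must $-G$. Hence $G(x)\in CS(x)B$. By (B.4) and (B.8), the map $(w-w')/(2\epsilon)$ is admissible on $Y_x\cup\{0\}$, which proves the claim. ∎

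**Lemma B.6 (Global Velocity).** *There is a $C$-Lipschitz field $V$ on $\mathbb R^d$ such that, for all $x,x'\in D$,*
$$V(x')-V(x)-\Lambda(x'-x)\in C\epsilon\big(|x'-x|B+S(x)B\big),\tag{B.10}$$
$$|V(x)\cdot\nabla\ell(x)-\ell(x)/L|\le C\epsilon,\qquad|V(x)-x|\le C\epsilon R.\tag{B.11}$$

*Proof of Lemma B.6.* We use Lemma B.2 with $n=2^d(d2^d+1)$. For $x\in\mathcal X$, let $E(x)$ be the value at $x$ of some $\epsilon$-velocity on $Y_x$. Assign the set $\{0\}$ to the origin and the set $E(x)+C\epsilon S(x)B$ to $x$, with $C$ from Lemma B.5.

Given at most $2^d$ points, an $\epsilon$-velocity on the union of their sets $Y_x$ is an $(m+3)$-Lipschitz selection. Theorem B.1 therefore gives a $C$-Lipschitz selection $V$. By Lemma B.5, $V(x)-w(x)\in C\epsilon S(x)B$ for every $\epsilon$-velocity $w$ on a set containing $Y_x$.

For $x,x'\in\mathcal X$, compare $V$ with an $\epsilon$-velocity on $Y_x\cup Y_{x'}$. Then (B.10) follows from (B.4), since $S(x')B\subset S(x)B+C|x'-x|B$. The first bound in (B.11) follows from (B.8) and (B.9). The second follows from (B.4) with $x'=0$, since $\Lambda(x)=(1+O(1/L))x$ on $D$.

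Moving $x$ and $x'$ by at most $\rho$ changes $V$, $S$ and $\Lambda(x'-x)$ by $O(\rho)$. By (B.9), $\rho B\subset CR^{-2}S(x)B$. Together with (B.3), this extends the estimates to all of $D$ for large $R$. ∎

### B.5. Computing the Divergence

*Proof of Theorem 4.1(a).* Let $\eta=\sqrt\epsilon$ be small, and let $\varphi$ be a smooth probability density supported in $B$. The average
$$V_r(x)=\int V(x+ru)\,\varphi(u)\,du$$
is $C$-Lipschitz in $(x,r)$. For a symmetric matrix with spectral decomposition $T=\sum_jr_je_je_j^{\mathsf T}$, define
$$\Theta(x,T)=\sum_j\big(e_j\cdot V_{r_j}(x)\big)\,e_j.$$
If $(b_i)$ is the standard basis and $g_i(r)=b_i\cdot V_r(x)$, then $\Theta(x,T)=\sum_ig_i(T)b_i$. So $\Theta$ is well defined. It is $C$-Lipschitz in $x$, and by (B.1) it is $C$-Lipschitz in $T$. Hence
$$F_R(x)=\Theta(x,\eta S(x))$$
is a $C$-Lipschitz field.

Fix $x\in D'$. Let $\delta_j$ and $e_j$ be the eigenvalues and eigenvectors of $S(x)$, and put $r_j=\eta\delta_j$. For small $\eta$, the balls $x+r_jB$ lie in $D$. Since $|V_r-V|\le Cr$, we have $F_R(x)-V(x)\in C\eta S(x)B$. By (B.9) and (B.11),
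$$F_R(x)\cdot\nabla\ell(x)=\frac{\ell(x)}L+O(\eta),\qquad|F_R(x)-x|\le C\eta R.\tag{B.12}$$

Next, $|F_R(x')-\Theta(x',\eta S(x))|\le C\eta|x'-x|$ for all $x'$. So, if $F_R$ is differentiable at $x$,
$$\operatorname{div}F_R(x)=\sum_je_j\cdot\partial_{e_j}V_{r_j}(x)+O(\eta).$$
Integration by parts gives
$$e_j\cdot\partial_{e_j}V_{r_j}(x)=-\frac1{r_j}\int e_j\cdot\big(V(x+r_ju)-V(x)\big)\,\partial_{e_j}\varphi(u)\,du.$$
We substitute (B.10) into this integral. The $e_j$-component of the error is at most $C\epsilon(r_j+\delta_j)\le C\eta r_j$. The main term is
$$\Lambda(r_ju)=\frac{\log\delta_j+\log\eta+\log|u|}{L}\;r_ju.$$
Since $-\int(e_j\cdot u)\,\partial_{e_j}\varphi\,du=1$, we obtain $e_j\cdot\partial_{e_j}V_{r_j}(x)=(\log\delta_j)/L+O(\eta)$ for large $R$. Summing over $j$, and using (B.12) and Lemma B.4,
$$\operatorname{div}_\pi F_R(x)=\frac{\log\big(\pi(x)\det S(x)\big)}{\log R}+O(\eta)\le-a+C\eta\qquad\text{on }D'.$$

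Finally, glue the fields $F_R$ by (B.7), with $k_0$ large depending on $\eta$. For large $|x|$ we have $\sum_{k\ge k_0}\nabla\chi_k=0$, so (B.12) gives
$$\operatorname{div}_\pi F=\sum_k\chi_k\operatorname{div}_\pi F_{2^k}+\sum_k\nabla\chi_k\cdot(F_{2^k}-x)\le-a+C\eta.$$
Choose $\eta$ so that $C\eta\le a/2$. Then $2F/a$ is an escape field. ∎
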